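# Measurements versus Precision in Phase Retrieval for Finitely-Supported Complex Measures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately interference intensities must be measured to recover a complex measure $\mu$ with at most $s\ge3$ atoms in $[0,\Lambda]$. Each of $N$ measurements is the squared modulus of a normalized combination of at most $r$ values of $\widehat\mu$ in $[-\Omega,\Omega]$. The error is the uniform distance between Fourier transforms on this band, up to a global phase. If $\Lambda\Omega\le s$, $r\ge2$ and $N\ge Cs$, we show that the least condition number of such a design lies between $\frac1{48}e^{s^2/(21rN)}$ and $r^Ce^{Cs^2/(rN)}$, where $C$ is an absolute constant. No separation of the atoms is assumed. The lower bound holds for every bandwidth and every $N$. Thus all non-adaptive designs with $O(s)$ two-frequency measurements, including the Ramanujan graph design of Abouserie and Bodmann, are exponentially ill-conditioned.

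Under the same assumptions, a convex program attains the upper bound up to an additional relative error $e^{-s}$. We also find the number of bits per measurement needed for relative error $1/10$. For $r=2$ and $Cs\le N\le s^2$, it is of order $s^2/N$ for a fixed design, of order $s/\sqrt N$ for a random design that succeeds on each measure with probability $9/10$, and bounded for two adaptive rounds.

# Chapter 1. Introduction

## 1.1 Background

Phase retrieval asks for the reconstruction of a signal, up to a unimodular factor, from the magnitudes of linear functionals. Injectivity with few measurements is useful only if the inverse map tolerates noise, and the two goals may conflict. In infinite-dimensional Hilbert spaces the problem is never uniformly stable [9]. For particular measurement systems, the condition number on finite-dimensional subspaces grows at least exponentially [9, 2], and polynomial lower bounds are known for locally supported masks [13]. On the positive side, Alexeev, Bandeira, Fickus and Mixon [3] obtain stable recovery by placing Gaussian functionals at the vertices of an expander graph and measuring interference along its edges.

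We consider the signal class
$$S_{[0,\Lambda],s}=\Big\{\mu=\sum_{j=1}^sc_j\delta_{t_j}:c_j\in\mathbb C,\ t_j\in[0,\Lambda]\Big\},\qquad \widehat\mu(\omega)=\sum_{j=1}^sc_je^{-2\pi i\omega t_j}.$$
Beinert and Plonka [5] recover such a measure, under non-degeneracy assumptions and up to trivial ambiguities, from $O(s^2)$ values of $|\widehat\mu|$. Abouserie [1] and Bodmann and Abouserie [6] obtain a linear count by allowing interference. In the regime $\Lambda\Omega<s$, they place frequencies from $[-\Omega,\Omega]$ at the vertices of a Ramanujan graph. They measure $|\widehat\mu(v)|^2$ at each vertex, and $|\widehat\mu(v)-\widehat\mu(w)|^2$ and $|\widehat\mu(v)-i\widehat\mu(w)|^2$ along each edge. Tijdeman's bound on the number of roots of $\widehat\mu$ [19] then gives injectivity. Related algebraic results for exact data appear in [14]. The noise estimates in [1] concern a different design, and they involve a truncation error and constants that depend on the signal.

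This leaves open whether the linear count survives in the presence of noise, and whether a better graph, better frequencies or randomization would help. We answer these questions for all designs of the following kind. For continuous functions on $[-\Omega,\Omega]$, write
$$\|f\|=\max_{|\omega|\le\Omega}|f(\omega)|,\qquad \operatorname{dist}(f,p)=\min_{|\zeta|=1}\|p-\zeta f\|.$$
This distance measures the error in the missing phases. It leaves aside the linear super-resolution problem that remains once they are known.

**Definition 1.1.1.** An *$r$-point functional* is a map $Rf=\sum_{l=1}^ra_lf(v_l)$ with $v_l\in[-\Omega,\Omega]$ and $\sum_l|a_l|\le1$. An *$(N,r)$-design* is a map $\mathcal M(f)=(|R_if|^2)_i$ given by at most $N$ such functionals. Its *condition number* is the least $\kappa\in[0,\infty]$ such that
$$\max\{\|\widehat\mu\|,\|\widehat\nu\|\}\,\operatorname{dist}(\widehat\mu,\widehat\nu)\le\kappa\,\|\mathcal M(\widehat\mu)-\mathcal M(\widehat\nu)\|_\infty\qquad\text{for all }\mu,\nu\in S_{[0,\Lambda],s},$$
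with $\kappa=\infty$ if no finite constant works. The infimum over all $(N,r)$-designs is denoted by $\kappa(N,r)$.

Up to a factor of 4 in the interference terms, the design of [1, 6] has $r=2$. Every intensity lies in $[0,\|\widehat\mu\|^2]$, which suggests the following way of counting precision.

**Definition 1.1.2.** A *decoder* maps data vectors to $S_{[0,\Lambda],s}$. A design and a decoder *recover $\mu$ from $b$ bits* if, for every $y$ with
$$\|y-\mathcal M(\widehat\mu)\|_\infty\le2^{-b}\|\widehat\mu\|^2,\tag{1.1}$$
the output $\nu$ satisfies $\operatorname{dist}(\widehat\mu,\widehat\nu)\le\|\widehat\mu\|/10$. Let $b_{\rm det}(N,r)$ be the least positive integer $b$ for which some $(N,r)$-design and decoder recover every $\mu\in S_{[0,\Lambda],s}$. Let $b_{\rm ran}(N,r)$ be the least such $b$ for which a random $(N,r)$-design and decoder recover each fixed $\mu$ with probability at least $9/10$.

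Our main results are the following. In both, $C$ is an absolute constant.

**Theorem 1.1.3.** *If $s\ge3$, $r\ge2$, $\Lambda\Omega\le s$ and $N\ge Cs$, then*
$$\frac1{48}\exp\Big(\frac{s^2}{21\,rN}\Big)\le\kappa(N,r)\le r^C\exp\Big(\frac{Cs^2}{rN}\Big).$$

**Theorem 1.1.4.** *Under the same assumptions,*
$$\frac{s^2}{15\,rN}-5\le b_{\rm det}(N,r)\le C\Big(\frac{s^2}{rN}+\ln r\Big),\qquad \frac{s}{6r\sqrt N}-7\le b_{\rm ran}(N,r)\le C\Big(\frac{s}{r\sqrt N}+\ln r\Big).$$
*If a second round of measurements may depend on the outcome of a first round, then $Cs$ two-point measurements and 15 bits suffice.*

The lower bounds in both theorems hold for all $\Lambda,\Omega>0$ and $N\ge1$. We summarize the consequences, under the assumptions of the theorems.

(1) **Stability of measurements.** For $r=2$ and $Cs\le N\le s^2$, the total number of bits $N\,b_{\rm det}$ is of order $s^2$, whatever the value of $N$. The quadratic cost that interference removes from the number of measurements therefore returns in their precision. In particular, a polynomially bounded condition number requires $N$ of order at least $s^2/\ln s$, and this order suffices.

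(2) **Recovery algorithm.** The upper bound is attained on the product of a complete graph and a cubic Ramanujan graph. For $r=2$, the frequencies are Chebyshev points. A second-order cone program recovers every $\widehat\mu$ with this noise amplification, up to an additional relative error $e^{-s}$.

(3) **Random and adaptive measurements.** With $r=2$ and $N$ proportional to $s$, fixed, random and adaptive designs need a total of order $s^2$, $s^{3/2}$ and $s$ bits, respectively.

Several ingredients are borrowed. Phase propagation on an expander whose vertices carry a numerically erasure-robust frame [11] comes from [3]. Turning interference data into linear equations for the signal follows Bodmann and Hammen [7]. Comparing $f+g$ with $f-g$, when each functional nearly annihilates one summand, is the usual source of instability [4, 9, 2, 13]. What is new here is the optimization over all designs, with matching upper and lower bounds.

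## 1.2 Outline of the paper

Section 1.3 collects the results we quote. Chapter 2 replaces the count of roots used in [1] by a count of small values and proves Theorem 1.1.3. Chapter 3 treats the convex program, random designs and adaptive designs. Chapter 4 relaxes the sparsity assumption and lists open questions.

## 1.3 Preliminaries

The letter $C$ denotes absolute constants that may change from line to line. Numbered constants are fixed and at least 1.

### 1.3.1 Essentials of approximation and sampling

If $T$ is a trigonometric polynomial of degree at most $n$ with $|T|\le1$ on $\mathbb R$, then Bernstein's inequalities [8] give
$$|T(z)|\le e^{n|\operatorname{Im}z|}\quad(z\in\mathbb C),\qquad |T'(\theta)|\le n\quad(\theta\in\mathbb R).\tag{1.2}$$
A polynomial $P$ of degree at most $n$ corresponds to $T(\theta)=P(\Omega\cos\theta)$. For the grid $G_n=\{\Omega\cos(\pi k/4n):0\le k\le4n\}$, the second inequality yields
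$$\max_{G_n}|P|\ge(1-\pi/8)\|P\|\ge0.6\,\|P\|.\tag{1.3}$$

**Theorem 1.3.1** (Turán's lemma, see [17])**.** *If $f(x)=\sum_{j=1}^mc_je^{i\lambda_jx}$ with real $\lambda_j$, and $I'\subset I$ are intervals, then $\sup_I|f|\le(C|I|/|I'|)^{m-1}\sup_{I'}|f|$.*

**Theorem 1.3.2** (Vapnik and Chervonenkis [20])**.** *Draw $M\ge Cm$ independent samples from a probability distribution on $\mathbb R^m$. With positive probability, the empirical frequency of every slab $\{x:|\langle x,w\rangle|\le t\}$ is within $10^{-4}$ of its probability.*

### 1.3.2 Essentials of graphs

For every even $M\ge4$ there is a cubic Ramanujan multigraph $\Gamma_M$ on $M$ vertices [16]. Its second largest eigenvalue is at most $2\sqrt2$. By Cheeger's inequality [12], at least $\frac{3-2\sqrt2}{2}|X|\ge\frac3{35}|X|$ edges leave each vertex set $X$ with $|X|\le M/2$. We need a standard consequence (compare [1, Lemma 2.2.6]).

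**Lemma 1.3.3.** *After at most $M/1000$ vertices are deleted from $\Gamma_M$, there is a connected component with at least $0.96M$ vertices.*

*Proof.* Let $X$ be a union of remaining components with $|X|\le M/2$. Every edge leaving $X$ ends at a deleted vertex, so $|X|\le0.035M$. If all components had at most $M/2$ vertices, adding them one at a time would give a union of size in $(0.035M,0.07M]$, which is impossible. Thus one component has more than $M/2$ vertices, and the others together have at most $0.035M$. □

Suppose each vertex $x$ of a graph carries a $q$-point functional $R_x$. The *associated design* consists of $|R_xf|^2$ for each vertex and
$$\big|\tfrac12(R_xf-R_yf)\big|^2,\qquad\big|\tfrac12(R_xf-iR_yf)\big|^2$$
for each edge $\{x,y\}$. It uses $2q$-point functionals. For continuous $f,p$ and an oriented edge $(x,y)$, put
$$W_{xy}(f,p)=|R_xf|^2\,R_yp-R_yf\,\overline{R_xf}\,R_xp.$$
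With $u_x=R_xp/R_xf$, we have
$$R_yp-u_xR_yf=\frac{W_{xy}}{|R_xf|^2},\qquad u_y-u_x=\frac{W_{xy}}{|R_xf|^2R_yf},\tag{1.4}$$
whenever the denominators do not vanish.

**Lemma 1.3.4.** *Data within $\epsilon$ of $\mathcal M(f)$ determine $R_yf\,\overline{R_xf}$ within $5\epsilon$ on every edge. If $\|\mathcal M(f)-\mathcal M(p)\|_\infty\le\epsilon$, then $|W_{xy}(f,p)|\le6\epsilon\|p\|$.*

*Proof.* We have $2\operatorname{Re}(\bar ab)=|a|^2+|b|^2-|a-b|^2$ and $2\operatorname{Im}(\bar ab)=|a-ib|^2-|a|^2-|b|^2$. Each of the two parts is therefore known within $3\epsilon$. The second claim follows from
$$W_{xy}=\big(|R_xf|^2-|R_xp|^2\big)R_yp-\big(R_yf\,\overline{R_xf}-R_yp\,\overline{R_xp}\big)R_xp.\qquad\square$$

# Chapter 2. Stability

We assume $\Lambda\Omega\le s$ in all upper bounds.

## 2.1 Estimates for the small values of exponential polynomials

For injectivity it is enough that few samples vanish. For stability we need many samples to be large, and this can only be guaranteed near a point where $|\widehat\mu|$ is large. The first step is to pass to polynomials.

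**Lemma 2.1.1.** *For each $A\ge1$ there is $C(A)$ with the following property. If $n\ge C(A)s$ and $\mu\in S_{[0,\Lambda],2s}$, then some polynomial $P$ of degree at most $n$ satisfies $\|\widehat\mu-P\|\le e^{-An}\|\widehat\mu\|$. For an arbitrary complex measure on $[0,\Lambda]$, the same holds with $e^{-An}\|\mu\|_{TV}$ on the right.*

*Proof.* Let $f(z)=\widehat\mu(\Omega z)$. By Theorem 1.3.1, $|f(x)|\le(C|x\pm i|)^{2s}\|\widehat\mu\|$ on $\mathbb R$. Apply the maximum principle to $f(z)e^{2\pi isz}(z+i)^{-2s}$ in the upper half-plane and to $f(z)(z-i)^{-2s}$ in the lower half-plane. Each tends to zero at infinity there, so
$$|f(z)|\le\big(C(1+|z|)\big)^{2s}e^{2\pi s|z|}\|\widehat\mu\|.$$
On the circle $|z|=2e^A$ this is at most $e^{C'(A)s}\|\widehat\mu\|$. By Cauchy's estimates, the Taylor polynomial of degree $n$ approximates $f$ on $[-1,1]$ within $e^{C'(A)s}2^{-n}e^{-An}\|\widehat\mu\|$. For a general measure, start from $|f(z)|\le e^{2\pi s|z|}\|\mu\|_{TV}$. □

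The second step is a local estimate of Cartan–Remez type (compare [18]). We include a proof because we also need the number of exceptional intervals.

**Lemma 2.1.2.** *There is an absolute constant $C_1$ with the following property. Let $T$ be a trigonometric polynomial of degree at most $n$ with $|T|\le1$ on $\mathbb R$. Let $I$ be a closed interval of length $\pi L/n$, where $L\ge1$, and suppose $\max_I|T|\ge\gamma>0$. Then*
$$X=\{\theta\in I:|T(\theta)|<(\gamma e^{-L})^{C_1}\}$$
*is covered by at most $C_1(L+\ln(1/\gamma))$ intervals of total length at most $10^{-4}|I|$.*

*Proof.* Put $\eta=10^{-4}/2$ and $K=2e/\eta$. Let $m$ be the least integer with $4^{-m}e^{2\pi KL}\le\gamma/4$, so that $m\le C(L+\ln(1/\gamma))$.

By (1.2), $|T|\le e^{2\pi KL}$ on the disc of radius $2K|I|$ about the midpoint of $I$. Hence the Taylor polynomial $Q$ of degree $m$ satisfies
$$\max_I|T-Q|\le e^{2\pi KL}(4K)^{-m}\le\gamma K^{-m}/4.$$
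Let $Y\subset I$ consist of $m+1$ points at mutual distances at least $\eta|I|/(m+1)$. Lagrange interpolation and $(m+1)^m\le e^mm!$ give
$$\max_I|Q|\le\sum_{j=0}^m\frac{((m+1)/\eta)^m}{j!\,(m-j)!}\max_Y|Q|\le K^m\max_Y|Q|.$$
It follows that $\gamma\le\gamma/2+K^m\max_Y|T|$. Thus $\max_Y|T|\ge\gamma K^{-m}/2\ge(\gamma e^{-L})^{C_1}$ if $C_1$ is large enough.

Consequently, a maximal subset of $X$ with this separation has at most $m$ points. The intervals of radius $\eta|I|/(m+1)$ about these points cover $X$. □

The third step is to construct functionals that are robust to erasures within each part of the band. For $d\ge1$, let
$$J_j=\{\Omega\cos\theta:(j-1)\pi/d\le\theta\le j\pi/d\},\qquad1\le j\le d.$$
For positive integers with $dq\le n$, set
$$L=\frac n{dq},\qquad\rho=\frac{e^{-L}}q.$$
Since $L\ge1$ and $\ln q\le(q-1)L$, we have
$$e^{-n}\le e^{-qL}\le\rho\le e^{-1},\qquad qL\le\rho^{-1}.\tag{2.1}$$

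**Lemma 2.1.3.** *There is an absolute constant $C_2$ with the following property. For each $a\ge1$ there are an even number $4\le M\le C(a)qL$ and $q$-point functionals $R_{j,v}$, $1\le j\le d$, $1\le v\le M$, with frequencies in $J_j$, such that the following holds. If $P$ is a polynomial of degree at most $n$ with $\|P\|\le1$ and $\max_{J_j}|P|\ge\gamma\ge\rho^a$, then*
$$|R_{j,v}P|\ge(\gamma\rho)^{C_2}$$
*for all but at most $M/1000$ values of $v$.*

*Proof.* Take $C_2=C_1+11$. Fix $j$, and work with $T(\theta)=P(\Omega\cos\theta)$ on $I=[(j-1)\pi/d,j\pi/d]$.

If $q=1$, let $R_{j,v}$ evaluate at the midpoints of $M$ equal subintervals of $I$. By Lemma 2.1.2, at most $10^{-4}M+C_1(1+a)L$ of these points are exceptional. Any $M\ge2000\,C_1(1+a)L$ works.

If $q>1$, we use the small-ball method of [15]. Divide $I$ into $q$ equal intervals $I_l$, each of length $\pi L/n$. Consider the random functional
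$$RT=\frac1q\sum_{l=1}^q\xi_lT(\theta_l),$$
where $\theta_l$ is uniform in $I_l$, $\xi_l$ is uniform in the unit disc, and all these variables are independent. Put $\tau=(\gamma e^{-L})^{C_1}$ and $\sigma=10^{-4}\tau/(3q)$. Then
$$\sigma\ge(\gamma\rho)^{C_2}\ge e^{-(a+1)C_2qL}.$$
For some $l$, Lemma 2.1.2 gives $|T(\theta_l)|\ge\tau$ with probability at least $1-10^{-4}$. On this event, conditionally on everything except $\xi_l$, the variable $\operatorname{Re}RT$ has density at most $q/\tau$. Therefore
$$\mathbb P(|\operatorname{Re}RT|\le3\sigma)\le3\cdot10^{-4}.$$

By (1.2), the Taylor polynomial $Q$ of $T$ of degree $m$ at the midpoint of $I$ satisfies $\max_I|T-Q|\le e^{\pi qL}2^{-m}$. This is at most $\sigma$ for some $m\le C'(a)qL$ that does not depend on $P$ or $\gamma$. Hence $\mathbb P(|\operatorname{Re}RQ|\le2\sigma)\le3\cdot10^{-4}$.

This event is a slab for the random vector in $\mathbb R^{2m+2}$ obtained by applying $R$ to $1,\theta,\dots,\theta^m$. By Theorem 1.3.2, for $M\ge C(m+1)$ there are $M$ realizations of $R$ on which every such event has frequency at most $4\cdot10^{-4}$. Outside the event, $|RT|\ge|RQ|-\sigma>\sigma$. □

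We now fix the constants, in this order. Let $B=3C_2$ and $a=B+7$, take $M$ and $R_{j,v}$ from Lemma 2.1.3, and put
$$\alpha=\rho^B,\qquad\beta=\rho^{B(B+6)}.$$
By (2.1) there is an absolute constant $C_3$ such that
$$600M\alpha^{-4}\le\rho^{-C_3}\le e^{C_3n}.\tag{2.2}$$
Let $A=\max\{C_2(B+8),C_3+1\}$. Finally, let $n$ be a fixed integer multiple of $s$ for which Lemma 2.1.1 holds with this $A$. Then $n\le Cs$ and $dM\le Cs$.

Let $\mathcal F$ consist of the polynomials of degree at most $n$ and the transforms of measures in $S_{[0,\Lambda],2s}$.

**Theorem 2.1.4.** *Let $f\in\mathcal F$ with $\|f\|=1$.*

*(i) If $\max_{J_j}|f|=1$, then $|R_{j,v}f|\ge\alpha$ for all but at most $M/1000$ values of $v$.*

*(ii) If $\max_{J_j}|f|\ge\alpha/100$, then $|R_{j,v}f|\ge\beta$ for all but at most $M/1000$ values of $v$.*

*Proof.* Let $\gamma=1$ in case (i) and $\gamma=\alpha/100\ge\rho^{B+5}$ in case (ii). In both cases $\gamma/4\ge\rho^a$. Lemma 2.1.1 gives a polynomial $P$ with
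$$\|f-P\|\le e^{-An}\le\rho^A\le(\gamma\rho/4)^{C_2}.$$
Then $\|P/2\|\le1$ and $\max_{J_j}|P/2|\ge\gamma/4$. By Lemma 2.1.3, all but at most $M/1000$ values of $v$ satisfy
$$|R_{j,v}f|\ge2(\gamma\rho/4)^{C_2}-(\gamma\rho/4)^{C_2}\ge(\gamma\rho)^B.\qquad\square$$

## 2.2 Sufficient condition for stability

Let $\Gamma_{d,M}$ be the graph with vertices $(j,v)$, where $(j,v)$ carries $R_{j,v}$. For each $j$, join the vertices $(j,\cdot)$ according to $\Gamma_M$. In addition, join $(j,v)$ to $(k,v)$ for all $j\ne k$ and all $v$. The expander propagates the phase inside the interval where the signal is largest. The matchings then carry it to every other interval in one step.

**Lemma 2.2.1.** *Let $f,p$ both be polynomials of degree at most $n$, or both be transforms of measures in $S_{[0,\Lambda],s}$. Suppose $\|f\|=1$ and $|W_{xy}(f,p)|\le\delta$ on all oriented edges of $\Gamma_{d,M}$. Then there is a vertex $x_0$ with $|R_{x_0}f|\ge\alpha$ such that $c=R_{x_0}p/R_{x_0}f$ satisfies*
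$$\|p-cf\|\le M\alpha^{-4}\delta.$$

*Proof.* Choose $j$ with $\max_{J_j}|f|=1$. By Theorem 2.1.4(i) and Lemma 1.3.3, there is a connected set $K$ of at least $0.96M$ vertices of $\Gamma_M$ with $|R_{j,v}f|\ge\alpha$ for $v\in K$. Choose $x_0\in\{j\}\times K$. Summing the second identity in (1.4) along a path gives
$$|u_x-c|\le(M-1)\alpha^{-3}\delta\qquad\text{for }x\in\{j\}\times K.$$
Let $g=p-cf\in\mathcal F$. For $v\in K$ and $k\ne j$, apply the first identity in (1.4) with $x=(j,v)$ and $y=(k,v)$. Since $|R_yf|\le1$, we get
$$|R_{k,v}g|\le\alpha^{-2}\delta+|u_x-c|\le M\alpha^{-3}\delta.$$
The same bound holds for $k=j$. If $g\ne0$, choose $k$ so that $|g|$ attains its maximum on $J_k$. By Theorem 2.1.4(i), $|R_{k,v}g|\ge\alpha\|g\|$ for some $v\in K$. □

**Theorem 2.2.2.** *The design associated with $\Gamma_{d,M}$ has condition number at most $7M\alpha^{-4}\le(qe^L)^{C_3}$. The upper bounds for $\kappa(N,r)$ and $b_{\rm det}(N,r)$ in Theorems 1.1.3 and 1.1.4 hold.*

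*Proof.* Let $f=\widehat\mu$ and $p=\widehat\nu$, where we may assume $\|p\|\le\|f\|=1$. Let $\epsilon=\|\mathcal M(f)-\mathcal M(p)\|_\infty$. Lemmas 1.3.4 and 2.2.1 give $\|p-cf\|\le6M\alpha^{-4}\epsilon$. The measurement at $x_0$ gives
$$\big||c|-1\big|\le\big||c|^2-1\big|\le\alpha^{-2}\epsilon.$$
Hence $\operatorname{dist}(f,p)\le7M\alpha^{-4}\epsilon$.

The design has $d(d+3)M$ measurements. Even with $4n+1$ more, which we add in Section 3.1, this is at most $C_4ds$ for an absolute constant $C_4$. Given $N\ge C_4s$, choose
$$d=\min\{\lfloor N/(C_4s)\rfloor,n\},\qquad q=\min\{\lfloor r/2\rfloor,\lfloor n/d\rfloor\}.\tag{2.3}$$
If $q=\lfloor n/d\rfloor$, then $L\le2$. Otherwise $q\ge r/3$ and $d\ge N/(2C_4s)$, so $L\le Cs^2/(rN)$. In either case
$$\rho^{-C_3}\le r^C\exp\big(Cs^2/(rN)\big).\tag{2.4}$$

For the bound on $b_{\rm det}$, let the decoder return any $\nu\in S_{[0,\Lambda],s}$ that is *consistent* with the data, meaning that (1.1) holds with $\nu$ in place of $\mu$. If $2^{1-b}\kappa\le1/11$, then
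$$\operatorname{dist}(\widehat\mu,\widehat\nu)\le\tfrac1{11}\max\{\|\widehat\mu\|,\|\widehat\nu\|\}\le\tfrac1{11}\big(\|\widehat\mu\|+\operatorname{dist}(\widehat\mu,\widehat\nu)\big).$$
This gives relative error at most $1/10$. □

For $d=q=1$, this is a design of the type in [1, 6]: a cubic Ramanujan graph on $O(s)$ Chebyshev points. Its condition number is at most $e^{Cs}$. The next section shows that exponential growth cannot be avoided.

## 2.3 Necessary condition for stability

Here $\Lambda,\Omega>0$ are arbitrary and $s\ge3$. Put
$$h=\lfloor(s-1)/2\rfloor\ge s/4,\qquad\Delta=\min\Big\{\frac\Lambda s,\frac1{4\Omega}\Big\},\qquad x(\omega)=\frac{\sin2\pi\Delta\omega}{\sin2\pi\Delta\Omega}.$$
The map $x$ sends $[-\Omega,\Omega]$ bijectively onto $[-1,1]$. Let
$$\mathcal V=\{e^{-2\pi ih\Delta\omega}P(x(\omega)):\deg P\le h\}.$$
This space has dimension $h+1$. Its elements are transforms of measures supported on $\{0,\Delta,\dots,2h\Delta\}$, and these measures belong to $S_{[0,\Lambda],s}$. Writing $x(\omega)=\cos\theta$, a partition of $[0,\pi]$ into $k$ intervals of equal length divides the band into $k$ disjoint *cells*.

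**Lemma 2.3.1.** *For each cell $I$ there is $B_I\in\mathcal V$ with $\|B_I\|=1$ and*
$$|B_I|\le\lambda_k:=8e^{-\pi h/(2k)}\quad\text{outside }I.$$

*Proof.* We may assume $\lambda_k<1$. Let $t=\pi/(2k)$, and let $\theta_I$ be the midpoint of the interval that defines $I$. With $T_h$ the Chebyshev polynomial, consider Dolph's window [10]
$$D(\theta)=T_h\Big(\frac{1+2\cos\theta-\cos t}{1+\cos t}\Big).$$
We have $|D(\theta)|\le1$ whenever $\cos\theta\le\cos t$, while
$$D(0)=T_h\big(1+2\tan^2(t/2)\big)\ge T_h(\cosh t)=\cosh ht.$$
The function $D(\theta-\theta_I)+D(\theta+\theta_I)$ is even, so it is a polynomial of degree at most $h$ in $\cos\theta$. For $\theta\in[0,\pi]$, the second summand has modulus at most 1. So does the first when $|\theta-\theta_I|\ge t$. At $\theta_I$ the sum is at least $\cosh ht-1\ge e^{ht}/4$, because $e^{ht}>8$. Normalizing gives $B_I$. □

We say that a functional *meets* a cell if one of its frequencies lies in that cell.

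**Theorem 2.3.2.** *For every $(N,r)$-design there are $f_+,f_-\in\mathcal V$ with*
$$1\le\|f_\pm\|\le2,\qquad\operatorname{dist}(f_+,f_-)\ge\tfrac23,\qquad\|\mathcal M(f_+)-\mathcal M(f_-)\|_\infty\le32\,e^{-s^2/(21rN)}.$$
*The lower bounds for $\kappa(N,r)$ and $b_{\rm det}(N,r)$ in Theorems 1.1.3 and 1.1.4 follow.*

*Proof.* Take $k=\lfloor rN/h\rfloor+1$. Some cell $I$ is met by at most $rN/k<h$ functionals. Choose $\omega_0$ with $|B_I(\omega_0)|=1$. Since $\dim\mathcal V=h+1$, there is $g\in\mathcal V$ with $\|g\|=1$ that vanishes at $\omega_0$ and is annihilated by all these functionals. Put $f_\pm=B_I\pm g$, so that $1\le\|f_\pm\|\le2$.

For each functional $R$ of the design,
$$\big||Rf_+|^2-|Rf_-|^2\big|\le4|RB_I|\,|Rg|.$$
This vanishes if $R$ meets $I$, and it is at most $4\lambda_k$ otherwise. If $rN<h$, there is only one cell and the data agree. If $rN\ge h$, then $k\le2rN/h$, and
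$$\frac{\pi h}{2k}\ge\frac{\pi s^2}{64\,rN}\ge\frac{s^2}{21\,rN}.$$

For $|\zeta|=1$ we have $f_+-\zeta f_-=(1-\zeta)B_I+(1+\zeta)g$. Its modulus is $|1-\zeta|$ at $\omega_0$, and at least $2-2|1-\zeta|$ at a point where $|g|=1$. One of these numbers is at least $2/3$.

The bound on $\kappa(N,r)$ is now immediate. If $2^{-b}\ge32e^{-s^2/(21rN)}$, then $y=\mathcal M(f_+)$ satisfies (1.1) for both signals. Recovery of both would imply $\operatorname{dist}(f_+,f_-)\le0.4$. Thus $b_{\rm det}>s^2/(21rN\ln2)-5$. □

**Remark.** The instability is not caused by colliding atoms. When $\Lambda\Omega\le s$, both measures lie on a known grid of spacing at least $\Lambda/(4s)$. When $\Lambda\Omega\ge s/4$, we have $|x(\omega)|\le1$ on all of $\mathbb R$. In that case the proof also applies to frequencies outside the band, and both amplitude vectors have $\ell_2$ norm at most 2 by Parseval's identity.

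# Chapter 3. Reconstruction algorithms

## 3.1 Recovery using a convex program

Add the intensities $|f(\omega)|^2$, $\omega\in G_n$, to the design associated with $\Gamma_{d,M}$. Given noisy data, proceed as follows.

1. Let $y_0$ be the largest measured intensity on $G_n$, attained at $\omega_0$. If $y_0\le0$, return $p=0$.
2. Let $H_{xx}$ be the measured value of $|R_xf|^2$. Compute estimates $H_{yx}$ of $R_yf\,\overline{R_xf}$ as in Lemma 1.3.4.
3. Return a polynomial $p$ of degree at most $n$ that minimizes
$$\max_{(x,y)}|H_{xx}R_yp-H_{yx}R_xp|\quad\text{subject to}\quad p(\omega_0)=\sqrt{y_0},\quad\max_{G_n}|p|\le2\sqrt{y_0},$$
where $(x,y)$ runs over the oriented edges.

The last step is a second-order cone program with $O(s)$ variables and $O(N)$ constraints. Its feasible set is compact and contains a constant polynomial. Write $E_n(f)$ for the distance, in the norm $\|\cdot\|$, from $f$ to the polynomials of degree at most $n$.

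**Theorem 3.1.1.** *Let $f$ be continuous on $[-\Omega,\Omega]$, and let the data be within $\epsilon\|f\|^2$ of $\mathcal M(f)$, where $\epsilon\le1$. Then*
$$\operatorname{dist}(f,p)\le600M\alpha^{-4}\big(\epsilon\|f\|+E_n(f)\big).$$
*In particular, for $\Lambda\Omega\le s$, $\mu\in S_{[0,\Lambda],s}$ and the parameters (2.3),*
$$\operatorname{dist}(\widehat\mu,p)\le\big(r^Ce^{Cs^2/(rN)}\epsilon+e^{-s}\big)\|\widehat\mu\|.$$

*Proof.* The procedure commutes with scaling. First suppose that the data are within $\epsilon'\le0.03$ of $\mathcal M(P)$, where $\deg P\le n$ and $\|P\|=1$. By (1.3), $0.33\le y_0\le1.03$ and $|P(\omega_0)|\ge1/2$, and every feasible $p$ has $\|p\|\le4$. By Lemma 1.3.4, the objective differs from $\max|W_{xy}(P,p)|$ by at most $24\epsilon'$.

The polynomial $\sqrt{y_0}\,P/P(\omega_0)$ is feasible, and all $W_{xy}$ vanish for it. Hence the minimizer satisfies $|W_{xy}(P,p)|\le48\epsilon'$. Lemma 2.2.1 gives
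$$\|p-cP\|\le e_1:=48M\alpha^{-4}\epsilon'.$$
Since $\big|\sqrt{y_0}-|P(\omega_0)|\big|\le\epsilon'$, evaluation at $\omega_0$ gives $\big||c|-1\big|\le2(e_1+\epsilon')$. Thus
$$\operatorname{dist}(P,p)\le146M\alpha^{-4}\epsilon'.$$

Now let $\|f\|=1$ and $E=E_n(f)$. We always have $\|p\|\le5$, so the claim holds if $\epsilon+E\ge1/100$. Otherwise, let $P$ be a best approximation to $f$. Then $0.99\le\|P\|\le1.01$, and the data are within $3(\epsilon+E)\|P\|^2$ of $\mathcal M(P)$. The first part gives
$$\operatorname{dist}(f,p)\le E+1.01\cdot438\,M\alpha^{-4}(\epsilon+E),$$
which proves the first assertion. The second follows from Lemma 2.1.1, (2.2), (2.4) and $A\ge C_3+1$. □

## 3.2 Error bounds for recovery from random measurements

In Theorem 2.3.2, the function $g$ depends on the design. If the signal is fixed before the design is drawn, a single random edge between two intervals can replace a whole matching. This section and the next concern the information in the data, and we do not discuss the cost of finding a consistent measure.

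**Theorem 3.2.1.** *If $\Lambda\Omega\le s$, $r\ge2$ and $N\ge2C_4s$, then $b_{\rm ran}(N,r)\le C\big(s/(r\sqrt N)+\ln r\big)$.*

*Proof.* Take $d=\min\{\lfloor\sqrt{N/2}\rfloor,n\}$ and define $q$ from $d$ as in (2.3). Then $L\le2+Cs/(r\sqrt N)$. Keep the $d$ copies of $\Gamma_M$ and their functionals. For each pair $j<k$, add one edge from a uniformly random vertex of copy $j$ to a uniformly random vertex of copy $k$, with all choices independent. The number of measurements is $4dM+d(d-1)\le N$. The decoder returns any consistent measure.

Fix $f=\widehat\mu$. If $f=0$, Theorem 2.1.4(i) shows that only the zero measure is consistent once $2^{-b}<\alpha^2$. We may therefore assume $\|f\|=1$.

Call $j$ *significant* if $\max_{J_j}|f|\ge\alpha/100$. By Theorem 2.1.4(ii) and Lemma 1.3.3, each significant copy contains a connected set $K_j$ of at least $0.96M$ vertices with $|R_xf|\ge\beta$. These sets do not depend on the random edges.

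Let $m\ge1$ be the number of significant indices, and fix one of them, $j_0$. The random edge between two significant copies $j,k$ fails to join $K_j$ to $K_k$ with probability at most $0.08$. If $m\ge2$, the probability that some $K_j$ is joined to $K_{j_0}$ neither directly nor through one other $K_k$ is therefore at most
$$(m-1)\cdot0.08\cdot0.16^{m-2}\le0.08.$$
Outside this event, every vertex of $K=\bigcup_jK_j$ is joined to a fixed $x_0\in K_{j_0}$ by a path in $K$ of length at most $3M$. We show that recovery then succeeds for all admissible data.

Let $p=\widehat\nu$, where $\nu$ is consistent with the data, and assume $2^{-b}\le\alpha^2/2$. Theorem 2.1.4(i), applied to $p$, gives
$$\alpha^2\|p\|^2\le1+2^{-b}(1+\|p\|^2),$$
so $\|p\|\le2/\alpha$. Hence
$$\|\mathcal M(f)-\mathcal M(p)\|_\infty\le\epsilon:=5\alpha^{-2}2^{-b},\qquad|W_{xy}(f,p)|\le12\epsilon/\alpha.$$
By (1.4), $|u_x-u_{x_0}|\le36M\epsilon/(\alpha\beta^3)$ on $K$. Also $|u_{x_0}-\zeta|\le\epsilon/\beta^2$ for some unimodular $\zeta$. With $g=p-\zeta f$, we obtain
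$$|R_xg|\le\frac{37M\epsilon}{\alpha\beta^3}\qquad(x\in K).$$
If $x$ lies in a copy that is not significant, then $|R_xf|\le\alpha/100$ and $|R_xp|\le\alpha/100+\sqrt\epsilon$. Thus
$$|R_xg|\le\alpha/50+\sqrt\epsilon.$$
Both bounds are at most $\alpha/10$ when $2^{-b}\le\rho^C$ for a sufficiently large absolute constant $C$. In that case, every copy has at least $0.96M$ vertices with $|R_xg|\le\alpha/10$. Theorem 2.1.4(i), applied to $g$, gives $\|g\|\le1/10$. Finally, $\ln(1/\rho)=L+\ln q$. □

**Theorem 3.2.2.** *For all $\Lambda,\Omega>0$, $s\ge3$, $r\ge2$ and $N\ge1$, we have $b_{\rm ran}(N,r)\ge s/(6r\sqrt N)-7$.*

*Proof.* Use $k=\lceil2r\sqrt N\rceil$ cells in Lemma 2.3.1, and write $\lambda=\lambda_k$. Call a pair of cells *covered* if some functional meets both. For any design, the fraction of covered pairs is at most
$$\frac{Nr(r-1)}{k(k-1)}\le\frac14.$$
Given a random design, some fixed pair $\{I,J\}$ is therefore covered with probability at most $1/4$.

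Suppose $\lambda\le1/10$, and let $f_\pm=B_I\pm B_J$. Then $0.9\le\|f_\pm\|\le1.1$. Evaluating $(1-\zeta)B_I+(1+\zeta)B_J$ at the maxima of $|B_I|$ and $|B_J|$ gives
$$\operatorname{dist}(f_+,f_-)\ge\sqrt2-2\lambda>1.$$
If the pair is not covered, each functional has $|RB_I||RB_J|\le\lambda$, so the two data vectors differ by at most $4\lambda$.

If $b$ bits suffice, then with probability at least $1-\frac14-\frac2{10}>0$ the pair is not covered and both signals are recovered. This is impossible if $4\lambda\le0.81\cdot2^{-b}$, since $\mathcal M(f_+)$ would then be admissible data for both. Hence $2^{-b}\le10\lambda$, an inequality that is trivial when $\lambda>1/10$. Since $h\ge s/4$ and $k\le3r\sqrt N$,
$$b\ge\frac{\pi h}{2k\ln2}-\log_280\ge\frac s{6r\sqrt N}-7.\qquad\square$$

## 3.3 Error bounds for recovery from adaptive measurements

Both lower bounds use the fact that the design does not know where $|\widehat\mu|$ is large. One round of measurements supplies this information.

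**Proposition 3.3.1.** *Let $\Lambda\Omega\le s$. First measure $|\widehat\mu|^2$ on $G_n$, and let $\omega_0$ be the point with the largest measured value. Then take the two interference measurements between $\omega_0$ and each other point of $G_n$. These $12n+1$ measurements recover every $\mu\in S_{[0,\Lambda],s}$ from 15 bits.*

*Proof.* By (1.3) and Lemma 2.1.1, $\|g\|\le2\max_{G_n}|g|$ for $g\in\mathcal F$. This settles the case $\mu=0$. Let $f=\widehat\mu$ have norm 1, let $\epsilon=2^{-15}$, and let $p$ be the transform of a measure consistent with both rounds. Then $|f(\omega_0)|^2\ge\frac14-2\epsilon\ge\frac15$. Moreover $\|p\|^2/4\le1+\epsilon+\epsilon\|p\|^2$, so $\|p\|\le3$.

The exact data of $f$ and $p$ thus differ by at most $10\epsilon$. With $c=p(\omega_0)/f(\omega_0)$, Lemma 1.3.4 and (1.4) give $|p-cf|\le900\epsilon$ on $G_n$. Also $\big||c|-1\big|\le50\epsilon$. Hence $\operatorname{dist}(f,p)\le1850\epsilon<1/10$. □

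This completes the proof of Theorem 1.1.4.

# Chapter 4. Extensions

## 4.1 Application to measures that are not sparse

Robustness with respect to the sparsity assumption is raised as a question in [1, Section 4.2]. For the recovery of $\widehat\mu$ on the band, a departure from sparsity has an exponentially small effect.

**Corollary 4.1.1.** *Let $\Lambda\Omega\le s$, $r\ge2$ and $N\ge C_4s$. Let $\mu=\mu_s+\nu$, where $\mu_s\in S_{[0,\Lambda],s}$ and $\nu$ is any complex measure on $[0,\Lambda]$. From data with error at most $\epsilon\|\widehat\mu\|^2$, where $\epsilon\le1$, the program of Section 3.1 with parameters (2.3) returns $p$ with*
$$\operatorname{dist}(\widehat\mu,p)\le r^Ce^{Cs^2/(rN)}\epsilon\|\widehat\mu\|+e^{-s}\big(\|\widehat\mu_s\|+\|\nu\|_{TV}\big).$$

*Proof.* By Lemma 2.1.1, $E_n(\widehat\mu)\le e^{-An}(\|\widehat\mu_s\|+\|\nu\|_{TV})$. Apply Theorem 3.1.1, (2.2) and (2.4). □

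## 4.2 Conclusion and future work

For $\Lambda\Omega\le s$ and $N\ge Cs$, we have found the optimal precision of phase retrieval from $r$-point interference, up to constant factors and an additive term $O(\ln r)$. A fixed design needs of order $s^2/(rN)$ bits per measurement, and a random design needs of order $s/(r\sqrt N)$.

Three questions remain. First, the absolute constants in our upper bounds are very large, and we have not determined the best constant in either exponent. Second, for $q>1$ the functionals of Lemma 2.1.3 are obtained by a probabilistic argument, and an explicit construction would be useful. Third, when $\Lambda\Omega$ is much larger than $s$, the lower bounds still hold, but our upper bounds apply only with $s$ replaced by $\lceil\Lambda\Omega\rceil$. We do not know whether the same laws hold in that regime up to logarithmic factors.
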